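# Bayesian Backfitting: The $1/\log p$ Threshold for Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how weak the $p$ components of a Bayesian additive regression model must be for its posterior to be tractable however the components are correlated. If each component has signal-to-noise ratio at most $1/(16\log 4p)$, the Gibbs sampler mixes in $\mathcal O(p\log p)$ steps for every design, response, and product prior. At ratio $16/\log p$, the sampler can need $\exp(p^{1/3})$ steps and approximate sampling is NP-hard, already for linear regression. For Ising models, it follows that a bound on the *largest* eigenvalue of the interaction matrix alone guarantees fast mixing, and that the critical size of this eigenvalue is of order $1/\log p$.

## 1 Introduction

Bayesian backfitting is a Gibbs sampler that repeatedly redraws one component of an additive model given the residual left by the others (Hastie & Tibshirani, 2000). Samplers of this kind are standard in variable selection (George & McCulloch, 1993) and genomic prediction (Meuwissen et al., 2001). In the latter application, there are many features, most effects are small, and the features are strongly correlated.

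For strongly log-concave priors, correlation does no harm: the convergence rate can be bounded using only the norms of the individual columns of the design (Ascolani et al., 2024). For general priors, such as discrete or spike-and-slab ones, the guarantees known to us restrict the design as a whole, for example through its operator norm. The squared operator norm can exceed the squared column norms by a factor of $p$. This leaves a basic question: *is it enough that each feature is individually weak?*

We answer this question up to a constant factor. A per-feature signal-to-noise ratio of $c/\log p$ is enough, with no condition on the correlations. No constant ratio is enough, and the problem is already NP-hard at $C/\log p$.

Both results come from one Fourier representation. Comparing two independent posterior draws reduces the problem to a distribution of signs, whose partition function is a Gaussian average of a product of cosines. Below the threshold, almost all of this average comes from a region where every cosine is positive, which yields a covariance bound. Above the threshold, the negative regions can encode MAX-CUT.

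Section 2 reviews earlier results, and Sections 3 and 4 describe the model and the sampler. Section 5 states the covariance bound (Theorem 1), the mixing bounds (Theorems 2 and 3), and the lower bound (Theorem 4), with a summary for Ising models in Corollary 1. The proofs are in Section 6. Section 7 gives examples, and Section 8 lists the remaining questions.

## 2 Related Work

**Sampling in Bayesian regression.** Polynomial-time samplers for sparse priors are known under restricted eigenvalue conditions or for random designs (Yang et al., 2016; Montanari & Wu, 2024; Kumar et al., 2026). For general bounded priors, Fan et al. (2023) prove a log-Sobolev inequality when the noise dominates the operator norm of the design. Our condition involves one column at a time.

**Spectral conditions for Ising models.** Glauber dynamics mixes rapidly if the interaction matrix satisfies $\lambda_{\max}-\lambda_{\min}<1$ (Bauerschmidt & Bodineau, 2019; Eldan et al., 2022; Anari et al., 2022; Chen & Eldan, 2022). Larger spectral widths are hard in general (Galanis et al., 2024).

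The work closest to ours relaxes the restriction on $\lambda_{\min}$. Koehler et al. (2022) allow negative outliers at a cost exponential in their total size, and show that one very negative eigenvalue can cause hardness. Anari et al. (2024) treat a negative outlier in the all-ones direction. Mikulincer & Sohn (2025) treat a single negative outlier by Gaussian approximation. For point processes with pair potential $\phi$, Kondratiev et al. (2013) obtain a spectral gap when $1-e^{-\phi}$ is positive definite; see also Göbel et al. (2026). We allow a negative part of any rank and constrain only its diagonal.

**Techniques.** Duplicate variables go back to Lebowitz (1974) and Percus (1975). Products of cosines are familiar in discrepancy theory (Hoberg & Rothvoss, 2019), and a similar logarithmic scale occurs in the smoothing parameter of a lattice (Micciancio & Regev, 2007). We use the Gaussian shift estimate from the proof of the dual Sudakov inequality (Ledoux & Talagrand, 1991).

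The passage from covariances to mixing follows the spectral and entropic independence method (Anari et al., 2020, 2022), with a recursion in the style of Carlen et al. (2003). The new ingredients are Lemmas 2 and 3 and the construction in Theorem 4.

## 3 Background

### 3.1 General Setup

There are $p\ge2$ components. Component $j$ has a parameter $x_j$ in a standard Borel space $\Omega_j$, a prior $\mu_j$, and a measurable vector of predictions $h_j(x_j)\in\mathbb R^n$. Given a response $y\in\mathbb R^n$ and a noise variance $\sigma^2$, the posterior is

$$
\pi(dx)\propto\exp\Big(-\frac1{2\sigma^2}\Big\|y-\sum_{j=1}^p h_j(x_j)\Big\|^2\Big)\prod_{j=1}^p\mu_j(dx_j).\tag{1}
$$

We call (1) an *additive model*. Its *strength* is

$$
\max_j\ \sup_{a,b\in\Omega_j}\frac{\|h_j(a)-h_j(b)\|^2}{4\sigma^2}.
$$

The strength does not involve $y$ or the priors. Therefore, two operations produce additive models without increasing it:

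- conditioning on some of the parameters;
- reweighting by a product $\prod_j w_j(x_j)$ of bounded positive functions.

Norms are Euclidean for vectors and spectral for matrices, and logarithms are natural. We write

$$\delta_p:=\frac1{16\log(4p)}.$$

### 3.2 Linear Regression and Ising Models

In linear regression, $h_j(x_j)=x_jX_j$, where $X_j$ is the $j$-th column of the design $X$. If $\Omega_j\subseteq[-1,1]$, the strength is at most $\max_j\|X_j\|^2/\sigma^2$. The posterior has the form

$$
\pi(dx)\propto\exp\big(-\tfrac12x^TQx+b^Tx\big)\prod_j\mu_j(dx_j),\qquad x\in[-1,1]^p,\tag{2}
$$

with $Q=X^TX/\sigma^2$. An Ising model is (2) with uniform priors on $\{\pm1\}$ and $Q=-J$, where the interaction matrix $J$ is symmetric with zero diagonal.

### 3.3 Entropy and Log-Concavity

For a probability measure $\nu$, let

$$\mathrm{KL}_j(\nu\|\pi):=\mathbb E_\nu\,\mathrm{KL}\big(\nu(\cdot|x_{-j})\,\|\,\pi(\cdot|x_{-j})\big),$$

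where $x_{-j}$ denotes all coordinates except the $j$-th. We say that $\pi$ *tensorizes with constant $A$* if

$$
\mathrm{KL}(\nu\|\pi)\le A\sum_j\mathrm{KL}_j(\nu\|\pi)\tag{3}
$$

for every $\nu$ with a bounded density with respect to $\pi$.

We use two classical results.

- **Prékopa–Leindler inequality** (Prékopa, 1973). If nonnegative measurable functions on $\mathbb R^n$ satisfy $h(\frac{z+z'}2)\ge\sqrt{f(z)g(z')}$ for all $z,z'$, then $\int h\ge\sqrt{\int f\int g}$. In particular, convolutions of log-concave functions are log-concave.
- **Bakry–Émery criterion** (Bakry & Émery, 1985). If a smooth probability density $q$ satisfies $-\nabla^2\log q\succeq\kappa I$ with $\kappa>0$, then $\mathrm{KL}(q'\|q)\le\frac1{2\kappa}\mathbb E_{q'}\|\nabla\log(q'/q)\|^2$ for every smooth positive probability density $q'$.

## 4 Backfitting Algorithm

We analyze the usual random-scan sampler.

> **Algorithm 1: Bayesian backfitting**
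>
> **input:** initial state $x$, number of steps $T$
>
> **repeat** $T$ times:
> 1. sample $j$ uniformly from $\{1,\dots,p\}$
> 2. redraw $x_j$ from $\pi(\cdot\,|x_{-j})$
>
> **return:** $x$

In linear regression, a step takes $\mathcal O(n)$ arithmetic operations and one univariate draw. Let $t_{\rm mix}(\varepsilon)$ be the least $T$ such that the output is within total variation distance $\varepsilon$ of $\pi$ from every initial state. The following standard consequence of (3) is proven in Appendix A.

**Lemma 1.** *Let $\pi\propto e^{-U}\tilde\mu$, where $\tilde\mu$ is a product probability measure and $\sup U-\inf U\le p^2/2$. If $\pi$ tensorizes with constant $A\ge1$, then $t_{\rm mix}(\varepsilon)\le4Ap\log(2p/\varepsilon)$ for all $\varepsilon\in(0,1)$.*

## 5 Convergence of Backfitting

Our first result says that weak components cannot accumulate positive correlation.

**Theorem 1.** *Let $\pi$ be an additive model of strength at most $\delta\le\delta_p$. Then, for all bounded measurable $g_j:\Omega_j\to\mathbb R$,*

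$$
\operatorname{Var}_\pi\Big(\sum_j g_j(x_j)\Big)\le(1+6\delta)\sum_j\operatorname{Var}_\pi\big(g_j(x_j)\big).
$$

Since this bound survives conditioning and reweighting, it controls the sampler.

**Theorem 2.** *Every additive model of strength at most $\delta_p$ tensorizes with constant $2$, and*

$$t_{\rm mix}(\varepsilon)\le 8p\log(2p/\varepsilon).$$

The bound does not depend on the sample size, the response, or the priors. The order $p\log p$ is optimal, because with atomless priors every coordinate must be updated at least once.

For models of the form (2), our condition can be combined with the classical spectral one.

**Theorem 3.** *In (2), suppose that $Q=G-R+D$, where $G,R\succeq0$ and $D$ is diagonal. Assume that*

$$\max_jG_{jj}\le\delta\le\delta_p,\qquad\theta:=(1+6\delta)\|R\|<1.$$

*Then $\pi$ tensorizes with constant $2/(1-\theta)$, and $t_{\rm mix}(\varepsilon)\le\frac{8p}{1-\theta}\log(2p/\varepsilon)$.*

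Taking $G=0$ and $\delta=0$ recovers the full range $\lambda_{\max}-\lambda_{\min}<1$. Next, we show that the logarithm in $\delta_p$ is necessary.

**Theorem 4.** *Consider linear regression with uniform priors on $\{\pm1\}$, response $y=0$, integer $X$ and $\sigma^2$, and*

$$\max_j\|X_j\|^2/\sigma^2\le16/\log p.$$

*(a) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples all such posteriors within total variation distance $1/4$.*

*(b) For every sufficiently large $p$, one of these posteriors has $t_{\rm mix}(1/4)\ge\exp(p^{1/3})$.*

**Corollary 1.** *Every Ising model with $\lambda_{\max}(J)\le1/(16\log4p)$ has $t_{\rm mix}(\varepsilon)\le8p\log(2p/\varepsilon)$, for any external field and any $\lambda_{\min}(J)$. Both conclusions of Theorem 4 hold for the class of Ising models with $\lambda_{\max}(J)\le16/\log p$.*

For the first claim, apply Theorem 3 with $R=0$ and $G=\lambda_{\max}(J)I-J$, whose diagonal entries equal $\lambda_{\max}(J)$. For the second, the posteriors of Theorem 4 are Ising models with $J=\operatorname{diag}(Q)-Q\preceq\operatorname{diag}(Q)$.

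## 6 Proofs

### 6.1 Preliminaries

Fix $v_1,\dots,v_p\in\mathbb R^n$ with $\|v_j\|^2\le\rho$, where $0<\rho\le1/(8\log4p)$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and put

$$
\omega_j(z):=\langle v_j,z\rangle,\qquad C_r:=\{z:\max_j|\omega_j(z)|\le r\},\qquad\xi:=2p\,e^{-1/(2\rho)}.
$$

Gaussian tail bounds and the inequality $e^{-1/(8\rho)}\le1/(4p)$ give

$$
\gamma(C_{1/2})\ge\tfrac12,\qquad\gamma(C_1^c)\le\xi\le2^{-10},\qquad12p\,\xi\le\tfrac32e^{-1/(4\rho)}\le0.4\rho.\tag{4}
$$

The last step uses $1/\rho\ge8\log8$.

Let $\chi(t):=\cos t$ for $|t|<\pi/2$ and $\chi(t):=0$ otherwise. This function is even and log-concave, and $|\cos t|=\sum_{k\in\mathbb Z}\chi(t-\pi k)$. For $S\subseteq[p]:=\{1,\dots,p\}$, define

$$\chi_S(z):=\prod_{l\in S}\chi(\omega_l(z)),\qquad W_S:=\int\chi_S\,d\gamma.$$

The number $W_S$ can be exponentially small, so the bound on $\gamma(C_1^c)$ in (4) does not suffice. We need tail bounds relative to $W_S$.

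**Lemma 2.** *For every $S\subseteq[p]$ and $j\in[p]$,*

$$
\int\omega_j^2\chi_S\,d\gamma\le\rho W_S,\qquad\int_{C_1^c}\chi_S\,d\gamma\le\xi W_S,\tag{5}
$$

$$
\int_{C_1^c}\prod_{l\in S}|\cos\omega_l|\,d\gamma\le3\xi W_S.\tag{6}
$$

*Proof.* The function $a\mapsto\int\chi_S(z+a)\gamma(dz)$ is even and log-concave, so it is maximal at $a=0$. Hence,

$$
\int e^{\langle a,z\rangle}\chi_S(z)\gamma(dz)=e^{\|a\|^2/2}\int\chi_S(z+a)\gamma(dz)\le e^{\|a\|^2/2}W_S.
$$

Thus each $\omega_j$ is centered and sub-Gaussian with variance proxy $\rho$ under $\chi_S\,d\gamma/W_S$. This gives (5).

To prove (6), define for $k\in\mathbb Z^S$

$$
F_k(z):=e^{-\|z\|^2/2}\prod_{l\in S}\chi(\omega_l(z)-\pi k_l),\qquad M_k:=\max_zF_k(z).
$$

We have $\sum_kF_k=e^{-\|z\|^2/2}\prod_{l\in S}|\cos\omega_l|$, and (5) handles the term $k=0$. It therefore suffices to show that

$$
\int F_k\,dz\le M_k\int F_0\,dz\qquad\text{and}\qquad\sum_{k\ne0}M_k\le2\xi.\tag{7}
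$$

*The first inequality in (7).* For $a,a'\in(-\pi/2,\pi/2)$,

$$
\cos a\cos a'=\cos^2\tfrac{a-a'}2\cos^2\tfrac{a+a'}2-\sin^2\tfrac{a-a'}2\sin^2\tfrac{a+a'}2.
$$

So $\sqrt{\chi(a)\chi(a')}\le\chi(\frac{a-a'}2)\chi(\frac{a+a'}2)$ for all real $a,a'$. Together with the parallelogram identity, this yields

$$
\sqrt{F_k(z)F_k(z')}\le F_0\big(\tfrac{z-z'}2\big)F_k\big(\tfrac{z+z'}2\big)\le M_kF_0\big(\tfrac{z-z'}2\big).
$$

Now apply the Prékopa–Leindler inequality to $f=F_k$, $g=F_k(-\,\cdot)$, and $h=M_kF_0$.

*The second inequality in (7).* Let $\chi^+(t):=\max_{|r|\le1/2}\chi(t+r)$. Then

$$
\sum_{k\in\mathbb Z}\chi^+(t-\pi k)\le1\quad\text{for all }t.\tag{8}
$$

Indeed, each term is at most one, and at most two terms are nonzero. If two are, then $t\equiv\pi/2+r\pmod\pi$ with $|r|<1/2$, and their sum is $\sin(\frac12-r)+\sin(\frac12+r)\le1$.

Take $k\ne0$ with $M_k>0$, and let $w_k$ maximize $F_k$. Since $C_{1/2}$ is symmetric,

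$$
\gamma(w_k+C_{1/2})=e^{-\|w_k\|^2/2}\int_{C_{1/2}}\cosh\langle w_k,z\rangle\,\gamma(dz)\ge\tfrac12e^{-\|w_k\|^2/2}.
$$

Every $z\in w_k+C_{1/2}$ satisfies $\chi(\omega_l(w_k)-\pi k_l)\le\chi^+(\omega_l(z)-\pi k_l)$ for all $l\in S$. Such a $z$ also lies outside $C_1$: if $k_l\ne0$, then $|\omega_l(w_k)|>\pi/2$, and so $|\omega_l(z)|>1$. Therefore,

$$
M_k\le2\int_{C_1^c}\prod_{l\in S}\chi^+(\omega_l-\pi k_l)\,d\gamma.
$$

Summing over $k$ and using (8) in each coordinate gives $\sum_{k\ne0}M_k\le2\gamma(C_1^c)\le2\xi$. ∎

**Lemma 3.** *Let $s\in\{\pm1\}^p$ have probability proportional to $\exp(-\frac12\|\sum_js_jv_j\|^2)$. Then $\mathbb E\langle u,s\rangle^2\le(1+3\rho)\|u\|^2$ for all $u\in\mathbb R^p$.*

*Proof.* We have $\exp(-\frac12\|\sum_js_jv_j\|^2)=\int\exp(\mathrm i\sum_js_j\omega_j)\,d\gamma$. Averaging over uniform signs shows that the normalizing constant is $Z=\int\prod_l\cos\omega_l\,d\gamma$, and that

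$$
Z\big(\mathbb E\langle u,s\rangle^2-\|u\|^2\big)=\int H\,d\gamma,\qquad
H:=-\sum_{i\ne j}u_iu_j\sin\omega_i\sin\omega_j\prod_{l\ne i,j}\cos\omega_l.
$$

Put $Z_1:=\int_{C_1}\prod_l\cos\omega_l\,d\gamma$. By (5), $Z_1\ge(1-\xi)W_{[p]}$. For $S=[p]\setminus\{i,j\}$, (5) also gives $Z_1\ge\cos^2(1)(1-\xi)W_S\ge W_S/4$. Thus, by (6),

$$
\int_{C_1^c}\prod_{l\ne i,j}|\cos\omega_l|\,d\gamma\le12\xi Z_1.
$$

It follows that $Z\ge(1-12\xi)Z_1$ and, by (4), that

$$
\int_{C_1^c}|H|\,d\gamma\le12p\,\xi\|u\|^2Z_1\le0.4\rho\|u\|^2Z_1.
$$

On $C_1$ all the cosines are positive, so we can drop a square:

$$
H=\Big(\sum_ju_j^2\tan^2\omega_j-\Big(\sum_ju_j\tan\omega_j\Big)^2\Big)\prod_l\cos\omega_l\le\tan^2(1)\sum_ju_j^2\omega_j^2\,\chi_{[p]}.
$$

By (5), $\int_{C_1}H\,d\gamma\le\tan^2(1)\rho\|u\|^2W_{[p]}\le2.43\rho\|u\|^2Z_1$. The lemma follows because $(2.43+0.4)/(1-12\xi)<3$. ∎

### 6.2 Proof of Theorem 1

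Rescale so that $\sigma=1$. If $\delta=0$, then $\pi$ is a product measure, so assume $\delta>0$. For a pair of states $(x,x')$, put

$$
v_j:=\frac{h_j(x_j)-h_j(x_j')}{\sqrt2},\qquad u_j:=g_j(x_j)-g_j(x_j').
$$

Then $\|v_j\|^2\le2\delta\le1/(8\log4p)$. Let $\mu=\prod_j\mu_j$. By the parallelogram identity, the density of $\pi\otimes\pi$ with respect to $\mu\otimes\mu$ is $w\cdot\exp(-\frac12\|\sum_jv_j\|^2)$, where

$$
w\propto\exp\Big(-\Big\|y-\sum_j\frac{h_j(x_j)+h_j(x_j')}2\Big\|^2\Big).
$$

Exchanging $x_j$ and $x_j'$ preserves $\mu\otimes\mu$ and $w$, and it changes the signs of $u_j$ and $v_j$. Averaging over all $2^p$ sets of exchanges gives

$$
2\operatorname{Var}_\pi\Big(\sum_jg_j\Big)=\mathbb E_{\pi\otimes\pi}\Big(\sum_ju_j\Big)^2
=\int w\,2^{-p}\sum_{s\in\{\pm1\}^p}\langle u,s\rangle^2e^{-\frac12\|\sum_js_jv_j\|^2}\,d(\mu\otimes\mu).
$$

By Lemma 3 with $\rho=2\delta$, replacing $\langle u,s\rangle^2$ by $(1+6\delta)\|u\|^2$ does not decrease the inner sum. Undoing the averaging, we obtain the upper bound

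$$(1+6\delta)\,\mathbb E_{\pi\otimes\pi}\|u\|^2=2(1+6\delta)\sum_j\operatorname{Var}_\pi(g_j).\qquad∎$$

### 6.3 Proof of Theorem 2

Let $\eta:=6\delta_p<1/5$ and $c:=1+\eta$. Consider any additive model $\pi$ with $q$ components, $2\le q\le p$, and strength at most $\delta_p$. Theorem 1 applies to it because $\delta_p\le\delta_q$. Let $\nu$ have a bounded density with respect to $\pi$, and denote the marginals by $\nu_j$ and $\pi_j$.

Following Anari et al. (2022), we first show that

$$
\sum_{j=1}^q\mathrm{KL}(\nu_j\|\pi_j)\le c\,\mathrm{KL}(\nu\|\pi).\tag{9}
$$

Put $w_j:=d\nu_j/d\pi_j$ and, for $0\le t<1$,

$$
\varphi(t):=\log\mathbb E_\pi\prod_j(1-t+tw_j)^{1/c},\qquad g_j:=\frac{w_j-1}{1-t+tw_j}.
$$

Let $\pi^t$ be $\pi$ reweighted by the product inside the expectation. It is again an additive model, so Theorem 1 gives

$$
\varphi''(t)=\frac1{c^2}\operatorname{Var}_{\pi^t}\Big(\sum_jg_j\Big)-\frac1c\sum_j\mathbb E_{\pi^t}g_j^2\le0.
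$$

Since $\varphi(0)=\varphi'(0)=0$, letting $t\to1$ yields $\mathbb E_\pi\prod_jw_j^{1/c}\le1$. By Jensen's inequality,

$$
\frac1c\sum_j\mathrm{KL}(\nu_j\|\pi_j)-\mathrm{KL}(\nu\|\pi)=\mathbb E_\nu\log\frac{\prod_jw_j^{1/c}}{d\nu/d\pi}\le0,
$$

which is (9).

Now suppose that all models with $q-1$ components and strength at most $\delta_p$ tensorize with constant $A_{q-1}$, starting from $A_1=1$. Conditioning on $x_i$ and using the chain rule, we get

$$
\mathrm{KL}(\nu\|\pi)\le\mathrm{KL}(\nu_i\|\pi_i)+A_{q-1}\sum_{j\ne i}\mathrm{KL}_j(\nu\|\pi).
$$

Summing over $i$ and applying (9) shows that we may take $A_q=A_{q-1}(q-1)/(q-1-\eta)$. Consequently,

$$
\log A_p\le\frac\eta{1-\eta}\sum_{k=1}^{p-1}\frac1k\le\frac{\eta\log(4p)}{1-\eta}\le\frac{15}{32}<\log2.
$$

Finally, fix a state $x^\circ$ and let $U(x):=\|\sum_j(h_j(x_j)-h_j(x_j^\circ))\|^2/(2\sigma^2)$. Then $0\le U\le2p^2\delta_p\le p^2/2$. The exponent in (1) equals $-U$ plus a sum of bounded functions of single coordinates, which we absorb into the priors. Lemma 1 with $A=2$ completes the proof. ∎

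### 6.4 Proof of Theorem 3

We remove $R$ by the Gaussian decomposition used by Bauerschmidt & Bodineau (2019). Let $\nu$ have a bounded density with respect to $\pi$. Extend both $\pi$ and $\nu$ by the variable $z=R^{1/2}x+\zeta$, where $\zeta\sim\mathcal N(0,I_p)$ is independent of $x$. Then

$$
\pi(dx|z)\propto\exp\big(-\tfrac12x^TGx-\tfrac12x^TDx+(b+R^{1/2}z)^Tx\big)\prod_j\mu_j(dx_j).
$$

After the diagonal and linear terms are absorbed into the priors, this is an additive model with $h_j(x_j)=x_jG^{1/2}e_j$, $y=0$, and $\sigma=1$. Its strength is at most $\delta$. Since $|x_j|\le1$, Theorem 1 gives

$$
\operatorname{Cov}_\pi(R^{1/2}x\,|\,z)\preceq\theta I\quad\text{for every }z.\tag{10}
$$

Define

$$\Delta(z):=\mathbb E_\nu[R^{1/2}x|z]-\mathbb E_\pi[R^{1/2}x|z],\qquad K(z):=\mathrm{KL}\big(\nu(\cdot|z)\|\pi(\cdot|z)\big).$$

Reweighting $\pi(\cdot|z)$ by $\exp\langle a,R^{1/2}x\rangle$ produces $\pi(\cdot|z+a)$. Hence (10) bounds the centered log-moment generating function of $R^{1/2}x$ under $\pi(\cdot|z)$ by $\theta\|a\|^2/2$. The variational formula for relative entropy gives $\langle a,\Delta(z)\rangle\le K(z)+\theta\|a\|^2/2$ for all $a$. Thus $\|\Delta(z)\|^2\le2\theta K(z)$.

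Let $q_\pi$ and $q_\nu$ be the two densities of $z$. Differentiation gives

$$
-\nabla^2\log q_\pi=I-\operatorname{Cov}_\pi(R^{1/2}x|z)\succeq(1-\theta)I,\qquad\nabla\log(q_\nu/q_\pi)=\Delta.
$$

By the Bakry–Émery criterion, $\mathrm{KL}(q_\nu\|q_\pi)\le\frac\theta{1-\theta}\mathbb E_\nu K$. The law of $z$ given $x$ is the same under both measures, so

$$
\mathrm{KL}(\nu\|\pi)=\mathrm{KL}(q_\nu\|q_\pi)+\mathbb E_\nu K\le\frac{\mathbb E_\nu K}{1-\theta}.
$$

By Theorem 2,

$$
\mathbb E_\nu K\le2\sum_j\mathbb E_\nu\,\mathrm{KL}\big(\nu(\cdot|x_{-j},z)\,\|\,\pi(\cdot|x_{-j},z)\big)\le2\sum_j\mathrm{KL}_j(\nu\|\pi).
$$

The last step is the chain rule: given $x_{-j}$, the pair $(x_j,z)$ has the same relative entropy as $x_j$ alone. This proves tensorization. The function $U=\frac12x^T(G-R)x$ has oscillation at most $(p^2\delta+p)/2\le p^2/2$, so Lemma 1 gives the mixing bound. ∎

### 6.5 Proof of Theorem 4

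The construction uses observations that each contain a long block of auxiliary features. Summing over the block almost cancels the quadratic loss and leaves a small periodic term.

**Lemma 4.** *Let $Y$ be a sum of $B$ independent uniform signs, with $B$ odd. Let $0<\delta\le1$ and $\alpha:=e^{-\pi^2/(2\delta)}$. If $\delta B$ exceeds a large enough absolute constant, then, uniformly for $|t|\le1$,*

$$
\log\mathbb E\,e^{-\delta(Y+t)^2/2}=c_{\delta,B}+2\alpha(1-\cos\pi t)+\mathcal O\Big(\alpha^2+\frac1{\delta B}\Big),
$$

*where $c_{\delta,B}$ does not depend on $t$ and the implied constant is absolute.*

*Proof.* Put $\psi(\omega):=e^{-\omega^2/(2\delta)}\cos(t\omega)$. The Gaussian Fourier formula gives

$$
\mathbb E\,e^{-\delta(Y+t)^2/2}=\frac1{\sqrt{2\pi\delta}}\int_{\mathbb R}\psi(\omega)\cos^B\omega\,d\omega=\kappa\sum_{k\in\mathbb Z}(-1)^k\,\mathbb E\,\psi(\pi k+\zeta).
$$

Here $\kappa>0$ does not depend on $t$, and $\zeta$ has density proportional to $\cos^B$ on $(-\pi/2,\pi/2)$.

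We have $\mathbb E\zeta=0$, and integration by parts gives $\mathbb E\zeta^2\le\mathbb E[\zeta\tan\zeta]=1/B$. Also, $|\psi''(\omega)|=\mathcal O(\delta^{-1}e^{-\omega^2/4})$. By Taylor's theorem, replacing $\zeta$ by zero changes the sum over $k$ by $\mathcal O(1/(\delta B))$. The resulting sum is

$$\sum_k(-1)^k\alpha^{k^2}\cos(\pi kt)=1-2\alpha\cos\pi t+\mathcal O(\alpha^4).$$

Taking logarithms proves the lemma. ∎

**The design.** Take a simple graph with $N$ vertices and edge set $E$, where $N$ is large. Choose the parameters as follows:

- $L:=N^{53}$ and $T:=N^{105}=L^2/N$;
- $B$ is the odd number in $\{L,L+1\}$;
- $1/\delta$ is an integer between $100\pi^{-2}\log N$ and $100\pi^{-2}\log N+2$.

Then $\alpha=\Theta(N^{-50})$, and $\Lambda:=T\alpha=\Theta(N^{55})$.

Give each vertex $L$ features, which we call main features. For each edge $\{a,b\}$, create $T$ rows of $X$. Each such row has entries $+1$ on the features of $a$, entries $-1$ on those of $b$, and entries $4L$ on $B$ auxiliary features that appear in no other row. All remaining entries are zero. Set $\sigma^2:=16L^2/\delta$.

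An auxiliary column has $\|X_j\|^2/\sigma^2=\delta$, and a main column has $\|X_j\|^2/\sigma^2\le NT/\sigma^2=\delta/16$. The number of columns is $NL+|E|TB\le N^{160}$. We add zero columns to reach any prescribed $p\in[N^{160},(N+1)^{160})$. For large $N$,

$$\delta\log p\le1.6\pi^2\,\frac{\log(N+1)}{\log N}<16,$$

so the instance satisfies the condition of the theorem.

**The marginal posterior.** Let $m_a\in[-1,1]$ be the average of the $L$ coefficients of vertex $a$. A row of the edge $\{a,b\}$ contributes the likelihood factor $\exp(-\frac\delta2(Y+\frac{m_a-m_b}4)^2)$, where $Y$ is the sum of its auxiliary coefficients. By Lemma 4, the marginal posterior of the $NL$ main coefficients is proportional to

$$
\exp\big(2\Lambda(f(m)+r(m))\big),\qquad f(m):=\sum_{\{a,b\}\in E}\Big(1-\cos\frac{\pi(m_a-m_b)}4\Big),
$$

where

$$\sup|r|=\mathcal O\Big(N^2\Big(\alpha+\frac1{\alpha\delta B}\Big)\Big)=\mathcal O\Big(\frac{\log N}N\Big)\le\frac18$$

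for large $N$.

The function $f$ is convex on $[-1,1]^N$, because each cosine has its argument in $[-\pi/2,\pi/2]$. At a point of $\{\pm1\}^N$, it equals the size of the corresponding cut. Hence its maximum $f^*$ is the maximum cut size, and some configuration of the main coefficients attains it. Comparing all other configurations with that one, we get for large $N$

$$
\pi\big(f(m)\le f^*-\tfrac12\big)\le2^{NL}e^{-\Lambda/2}\le e^{-\Lambda/4},\tag{11}
$$

since $NL=N^{54}=o(\Lambda)$.

**Part (a).** The instance has size polynomial in $N$. By (11), a sampler with total variation error $1/4$ returns a state with $f(m)>f^*-1/2$ with probability at least $2/3$. Round the $m_a$ independently to signs with means $m_a$. By convexity, the expected cut size exceeds $f^*-1/2$. Cut sizes are integers not exceeding $f^*$, so the cut is maximum with probability at least $1/2$. Repeating this procedure and checking the cuts found places MAX-CUT in RP. This problem is NP-complete (Garey et al., 1976).

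**Part (b).** Use the graph whose only edge is $\{a,b\}$, so that $f^*=1$. On the set $\mathcal B:=\{|m_a-m_b|\le1\}$ we have $f\le1-\cos(\pi/4)<1/2$. Thus $\pi(\mathcal B)\le e^{-\Lambda/4}$ by (11). The posterior is invariant under $x\mapsto-x$, so $\mathcal A:=\{m_a-m_b>1\}$ has probability between $1/3$ and $1/2$.

One update changes $m_a-m_b$ by at most $2/L$, so the chain can leave $\mathcal A$ only through $\mathcal B$. If it starts from $\pi(\cdot|\mathcal A)$, its law at every time is at most $3\pi$. It therefore leaves $\mathcal A$ within $t$ steps with probability at most $3te^{-\Lambda/4}$. It follows that $t_{\rm mix}(1/4)\ge e^{\Lambda/4}/12$. This exceeds $\exp(p^{1/3})$ for large $N$, because $55>160/3$. ∎

## 7 Examples

### 7.1 Wide and Correlated Designs

Suppose that $\|X_j\|^2=n$ for all $j$ and that the coefficients lie in $[-M,M]$. The spectral condition and Theorem 2 require, respectively,

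$$
\frac{M^2}{\sigma^2}<\frac1{\|X\|^2}\qquad\text{and}\qquad\frac{M^2}{\sigma^2}\le\frac1{16n\log(4p)}.
$$

Since $p\le\|X\|^2\le np$, the second range is larger for every such design once $p>16n\log(4p)$. For strongly correlated columns, the gain reaches order $p/\log p$.

### 7.2 Gaussian Slabs

Let each prior be a mixture of a point mass at zero and $\mathcal N(0,\tau^2)$, and let $y$ be drawn from the model. Put $M^2:=2\tau^2\log(2p/\varepsilon^2)$. The prior mass outside $[-M,M]^p$ is at most $\varepsilon^2$. By Markov's inequality, the posterior mass there is at most $\varepsilon$ with probability at least $1-\varepsilon$ over $y$.

On this event, if $M^2\max_j\|X_j\|^2\le\sigma^2\delta_p$, then Algorithm 1 with the priors truncated to $[-M,M]$ comes within $2\varepsilon$ of the untruncated posterior in $8p\log(2p/\varepsilon)$ steps.

### 7.3 Many Negative Outliers

Let $J=J_0-G$, where $J_0$ has spectral width at most a constant less than one and $G\succeq0$. Suppose that the range of $G$ has an orthonormal eigenbasis whose squared entries are at most $K/p$. Then $G_{jj}\le K\operatorname{tr}(G)/p$. For large $p$, Theorem 3 gives $\mathcal O(p\log p)$ mixing whenever $\operatorname{tr}(G)\le p/(16K\log4p)$. In comparison, the running time bound of Koehler et al. (2022) is exponential in the total size of the negative outliers.

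## 8 Conclusion & Future Work

Individually weak components give a tractable posterior under any correlation structure, and the critical strength is of order $1/\log p$. Below it, ordinary backfitting mixes at the optimal rate. Above it, no efficient sampler works for all designs unless $\mathrm{NP}=\mathrm{RP}$.

Several questions remain. We have not determined the critical constant, and our two bounds differ by a factor of about $256$. The duplication step uses the quadratic loss, so logistic and other convex likelihoods need a further idea. We also keep the noise variance fixed and treat unbounded priors only by truncation. Finally, for components such as trees, an exact conditional draw can be expensive, and it would be useful to know when local updates keep the same rate.

## A Proof of Lemma 1

Let $P_j$ be the update of coordinate $j$, and let $P:=\frac1p\sum_jP_j$. By the chain rule, $\mathrm{KL}(\nu P_j\|\pi)=\mathrm{KL}(\nu\|\pi)-\mathrm{KL}_j(\nu\|\pi)$. Convexity of relative entropy and (3) give

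$$
\mathrm{KL}(\nu P\|\pi)\le\Big(1-\frac1{Ap}\Big)\mathrm{KL}(\nu\|\pi)
$$

for every $\nu$ with a bounded density. The measure $\nu P$ again has a bounded density.

During the first $t_1:=\lceil p\log(2p/\varepsilon)\rceil$ steps, every index is selected with probability at least $1-\varepsilon/2$. Condition on an index sequence that contains all indices. Given the past, each draw of coordinate $j$ has density at most $e^{p^2/2}$ with respect to $\tilde\mu_j$. Applying this to the last update of each coordinate shows that the state at time $t_1$ has density at most $e^{p^3/2}$ with respect to $\tilde\mu$. Its density with respect to $\pi$ is thus at most $e^{p^3}$, and its relative entropy is at most $p^3$.

After $t_2:=\lceil Ap\log(2p^3/\varepsilon^2)\rceil$ further steps, the relative entropy is at most $\varepsilon^2/2$. By Pinsker's inequality, the total variation distance is then at most $\varepsilon/2$. Removing the conditioning adds at most $\varepsilon/2$. Finally,

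$$t_1+t_2\le4Ap\log(2p/\varepsilon)-Ap\log4+2\le4Ap\log(2p/\varepsilon).\qquad∎$$
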